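# COALESCENT BETTING: OPTIMAL ANYTIME-VALID TESTING WHEN THE DEPENDENCY GRAPH DESCRIBES WHOLE STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-certified tests multiply evidence over the independent sets of a graph $D$, assuming that non-adjacent streams are independent *given the joint past*. A design often guarantees something different: that non-adjacent streams are independent *as whole processes*. We determine the optimal test under this second guarantee. Unless $D$ is a disjoint union of cliques, moving wealth between independent sets can reject a true null with probability one. The right strategy is a *coalescent*: streams enter and never leave, each connected component of the entered streams runs one portfolio, and returns are multiplied across components. Our main theorem shows that essentially nothing else helps. For every graph on $n$ vertices and every alternative consistent with it, with no assumption on moments or on dependence over time, no e-process beats the coalescent by more than $O(n\log(n+t))$ nats at time $t$. For i.i.d. alternatives this gives the exact optimal growth rate and first-order rejection time, attained without knowing the alternative. Along the way, vertex rankings replace proper colourings, and treedepth replaces the chromatic number. Finally, the two guarantees give equal growth rates on disjoint unions of cliques, while on every other graph their ratio is unbounded.

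## 1 INTRODUCTION

An auditor who watches many data streams often knows which of them share a source of randomness. Anonymous (2027) turns this knowledge into an anytime-valid test. In each round the test multiplies local bets over independent sets of a dependency graph $D$, and a learner redistributes wealth among those sets. The test is valid when $D$ is a *conditional* dependency graph, meaning that the required independence holds in each round given everything observed so far. The same paper recommends obtaining $D$ from the design of the system.

Knowing which sources feed which streams, however, gives an unconditional statement: streams with no source in common are independent. Conditioning on the past of a common neighbour can destroy that independence, and a lag of one round is enough. We therefore ask: *if the graph is known only for whole streams, which bets remain valid, and what is the best possible test?*

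There are two evident safe strategies. One multiplies over a single independent set, fixed forever. The other ignores the graph and averages within each round. We show that optimal tests combine them in a particular order, multiplying first and averaging later.

**Contributions.**

1. **A valid construction** (§3). Coalescent wealth gives an e-process on every graph (Theorem 2). A product of local bets is valid exactly when its schedule satisfies a vertex-ranking condition (Theorem 3).
2. **Optimality against all tests** (§4). For every alternative consistent with $D$, we construct one null law whose likelihood ratio against the alternative is at least the reciprocal of the coalescent wealth, up to a polynomial factor, at all times (Theorem 5). This is the main result.
3. **The exact rate** (§5). Under an i.i.d. alternative, the optimal growth rate is the largest sum of Kelly rates over the components of an induced subgraph (Theorem 7).
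4. **A dichotomy** (§6). The conditional assumption adds nothing to the rate on disjoint unions of cliques. On every other graph it can add an unbounded factor (Theorem 10).

## 2 SETUP

Let $D$ be a graph on a set $V$ of $n$ streams. In round $t\ge1$ we observe $Y_t\in[0,\infty)^V$. Bounded scores $Z_{v,t}\in[-1,1]$ correspond to $Y_{v,t}=1+Z_{v,t}$, and all our results also hold when the state space is restricted to $[0,2]^V$. The extra index $0\notin V$ denotes cash, with $Y_{0,t}=1$.

Write $\mathcal F^S_t=\sigma(Y_{v,s}:v\in S,\ s\le t)$ and $\mathcal F_t=\mathcal F^V_t$. The mean condition is

$$\mathbb E_P[Y_{v,t}\mid\mathcal F_{t-1}]\le1\qquad\text{for all }v,t.\tag{1}$$

Let $\operatorname{comp}(S)$ be the family of vertex sets of the components of $D[S]$. Connected sets are always non-empty.

**Two certificates.** Call $A,B\subseteq V$ *separated* if they are disjoint and no edge joins them.

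- $D$ is a *stream graph* for $P$ if $\mathcal F^A_\infty$ and $\mathcal F^B_\infty$ are independent for all separated $A,B$.
- $D$ is a *conditional graph* for $P$ if $Y_{A,t}$ and $Y_{B,t}$ are independent given $\mathcal F_{t-1}$, for all $t$ and all separated $A,B$.

The laws satisfying (1) and the respective condition form the nulls $\mathcal P_{\rm str}$ and $\mathcal P_{\rm cond}$.

The basic example attaches independent shocks to vertices and edges, and lets each stream read its incident shocks with arbitrary delays. Separated sets read disjoint shocks, so $D$ is a stream graph. This is the generator of Anonymous (2027) with lags allowed.

**Tests.** An *e-process* is a non-negative adapted process $W$ with $\mathbb E_P[W_\tau;\tau<\infty]\le1$ for every null $P$ and stopping time $\tau\ge1$. A *level-$\delta$ test* is a stopping time with $P(\tau<\infty)\le\delta$ for every null $P$. We reserve $\alpha(D)$ for the independence number.

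**Proposition 1 (A stream graph need not survive conditioning).** *If $D$ is a disjoint union of cliques, then $\mathcal P_{\rm str}\subseteq\mathcal P_{\rm cond}$. For every other $D$ and every $\lambda\in(0,1)$, there is a $P\in\mathcal P_{\rm str}$ with bounded scores under which the wealth of a predictable mixture of independent-set products $\prod_{v\in I}(1+\lambda Z_{v,t})$ tends to infinity almost surely.*

In the example, the middle stream of an induced path reveals one round early whether its two neighbours will agree. Every score still has conditional mean zero given the joint past. This is consistent with the validity theorem of Anonymous (2027), whose hypothesis fails here. All proofs are in Appendix A.

## 3 COALESCENT AGGREGATION

For each connected $C\subseteq V$, choose a *portfolio*

$$w^C_t=\sum_{v\in C\cup\{0\}}\lambda^C_{v,t}Y_{v,t},$$

where $\lambda^C_{\cdot,t}$ is an $\mathcal F^C_{t-1}$-measurable probability vector. Thus $C$ consults only its own past. For $S\subseteq V$ define

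$$r^S_t=\prod_{C\in\operatorname{comp}(S)}w^C_t,\qquad U^S_t=\max_{S_1\subseteq\dots\subseteq S_t\subseteq S}\ \prod_{s=1}^t r^{S_s}_s,\tag{2}$$

with $r_t^\varnothing=U_0^S=1$. We call $U_t=U^V_t$ the *coalescent wealth*, because components merge along a chain and never split.

**Theorem 2 (Anytime validity).** *For any portfolios, $M_t=U_t/(t+1)^{n+2}$ satisfies $\mathbb E_P\sup_{t\ge1}M_t\le1$ for all $P\in\mathcal P_{\rm str}$. Hence $M$ is an e-process, and $\inf\{t:M_t\ge1/\delta\}$ is a level-$\delta$ test.*

Given the returns, the recursion

$$U^S_t=\max\Big\{U^S_{t-1}r^S_t,\ \max_{v\in S}U^{S\setminus\{v\}}_t\Big\}$$

computes $U_t$ in $O(n2^n)$ operations per round.

### 3.1 Why components: the valid products are rankings

A *schedule* is a deterministic sequence $I_1,\dots,I_N\subseteq V$. Fix $\lambda\in(0,1]$ and associate with the schedule the product $\prod_{t\le N}\prod_{v\in I_t}(1-\lambda+\lambda Y_{v,t})$. Call the schedule *ranked* if, for every $t$, the members of $I_t$ lie in distinct components of $D[I_1\cup\dots\cup I_t]$.

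**Theorem 3 (Valid schedules).** *A convex combination of schedule products has expectation at most $1$ throughout $\mathcal P_{\rm str}$ if and only if every schedule with positive weight is ranked. For $\mathcal P_{\rm cond}$, the corresponding condition is that every $I_t$ is independent.*

A *vertex ranking* labels the vertices so that every path between two equal labels contains a larger label. The least possible number of labels is the treedepth $\operatorname{td}(D)$ (Nešetřil & Ossona de Mendez, 2006). A schedule that partitions $V$ is ranked exactly when the round numbers form a vertex ranking.

**Corollary 4.** *The least number of rounds in which a valid schedule can use every stream exactly once is $\chi(D)$ under a conditional certificate and $\operatorname{td}(D)$ under a stream certificate.*

On the path with $n\ge2$ vertices these numbers are $2$ and $\lceil\log_2(n+1)\rceil$. On $K_{m,m}$ they are $2$ and $m+1$.

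## 4 NOTHING ELSE HELPS

Theorem 3 concerns products of local bets. A general test may use signed terms, nonlinear statistics or the whole joint history. We now compare the coalescent with all such tests.

Fix an alternative $Q$, a law for the entire process. For each connected $C$ there is a *Kelly portfolio*, for which $w_t^C>0$ $Q$-almost surely and

$$\mathbb E_Q\big[Y_{v,t}/w^C_t\mid\mathcal F^C_{t-1}\big]\le1\qquad(v\in C\cup\{0\}).\tag{3}$$

These are the Kuhn–Tucker conditions for a measurably selected, conditionally log-optimal portfolio (Algoet & Cover, 1988). They require no moments, since the returns may first be divided by their sum.

**Theorem 5 (Optimality of the coalescent).** *Let $Q$ be any law with stream graph $D$. Build $U$ and $M$ from its Kelly portfolios, and put $c_t=\big(8n(t+1)^2\big)^n$. There is a single $P\in\mathcal P_{\rm str}$ such that*

$$P(H)\ \ge\ \mathbb E_Q\Big[\frac{\mathbf 1_H}{c_tU_t}\Big]\qquad\text{for all }t\ge1,\ H\in\mathcal F_t.\tag{4}$$

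*If $Q$ has bounded scores, so does $P$. Consequently, for the null $\mathcal P_{\rm str}$:*

*(a) Every e-process $W$ and stopping time $\tau$ satisfy $\mathbb E_Q[W_\tau/(c_\tau U_\tau);\tau<\infty]\le1$. In particular,*

$$\mathbb E_Q\log\frac{W_t}{M_t}\le(3n+2)\log(t+1)+n\log(8n).$$

*(b) Every level-$\delta$ test $\tau$ satisfies $Q(\tau<\infty,\ c_\tau U_\tau\le x)\le\delta x$ for all $x>0$.*

The bounds do not depend on $Q$. Part (b) says that a valid test can rarely reject before the coalescent wealth is within a polynomial factor of $1/\delta$.

*Proof sketch.* For each connected $C$, tilt $Q$ by $1/U^C_t$ times a polynomial discount, and send all of $C$ to zero at a random time. By (3), the resulting measure satisfies the mean condition. These measures have inconsistent marginals, and they violate the independence required inside $C$.

Inclusion–exclusion repairs both defects exactly, but it might destroy positivity or the mean condition. The discounts are chosen to prevent this. Each marginal of a large measure is dominated by the product of the smaller measures, and the difference *itself satisfies the mean condition*. Every negative term can therefore be absorbed. See Appendix A.4. □

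**Example 6 (The order of evidence matters).** Take the path $1-2-3$ and a deterministic alternative with two phases of $N$ rounds each. In the outer phase $Y_t=(2,1,2)$, and in the middle phase $Y_t=(1,2,1)$. A conditional certificate permits wealth $8^N$ in either order.

If the outer phase comes first, then $U_{2N}=8^N$ as well. If the middle phase comes first, then $U_{2N}=4^N$: a chain either misses the first phase or is connected throughout the second. By Theorem 5, *every* e-process for $\mathcal P_{\rm str}$ is at most $c_{2N}4^N$ on that data. Using stream 2 forfeits the independence of its neighbours.

## 5 WHAT A STREAM CERTIFICATE BUYS

In §§5–6, $Q$ is i.i.d. over rounds, has stream graph $D$, and satisfies $\mathbb E_Q\log(1+Y_{v,1})<\infty$ for all $v$. Define

$$\kappa(C)=\max_\lambda\ \mathbb E_Q\log\sum_{v\in C\cup\{0\}}\lambda_vY_{v,1},\qquad \Gamma=\max_{S\subseteq V}\sum_{C\in\operatorname{comp}(S)}\kappa(C),\tag{5}$$

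where $\lambda$ ranges over probability vectors.

**Theorem 7 (Exact rate).** *Every e-process $W$ for $\mathcal P_{\rm str}$ has $\limsup_t t^{-1}\log W_t\le\Gamma$, $Q$-almost surely. If $\Gamma>0$, then as $\delta\to0$,*

$$\inf_{\tau\text{ of level }\delta}\mathbb E_Q\tau=(1+o(1))\frac{\log(1/\delta)}{\Gamma}.$$

*Both bounds are attained, for every such $Q$, by the process $M$ built from Cover's universal portfolios.*

The rate $\Gamma$ is at least the maximum weight of an independent set with weights $\kappa(\{v\})$, which is the best fixed-product rate. Applied to the complete graph, the theorem identifies $\kappa(V)$ as the optimal rate with no certificate at all.

**Corollary 8 (The value of the graph).** *For every such $Q$, we have $\kappa(V)\le\Gamma\le\alpha(D)\kappa(V)$. On every graph, the upper bound is attained by some $Q$ with $\kappa(V)>0$.*

So $\alpha(D)$ is exactly the largest factor by which a stream certificate can improve on the best test without one.

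**Remark 9 (Finite memory suffices).** For bounded scores, suppose the null is further restricted to laws made of i.i.d. blocks of $L$ rounds. No e-process then grows faster than $\Gamma+O(L^{-1/2})$, with $D$ and $Q$ fixed. The converse therefore does not rely on infinitely long memory.

## 6 WHAT CONDITIONING BUYS

Let $\Gamma_{\rm cond}$ be the supremum of the numbers $g$ such that some e-process $W$ for $\mathcal P_{\rm cond}$ has $\liminf_t t^{-1}\log W_t\ge g$, $Q$-almost surely.

**Theorem 10 (Dichotomy).** *Always $\Gamma_{\rm cond}\ge\Gamma$. If $D$ is a disjoint union of cliques, equality holds for every $Q$. For every other $D$, the ratio $\Gamma_{\rm cond}/\Gamma$ is unbounded over alternatives with bounded scores and $\Gamma>0$.*

The gain comes from a control variate. On an induced path $1-2-3$, the conditional null makes $Z_1Z_3$ non-negative in conditional mean, so subtracting a multiple of it from $Z_2$ is a valid way to remove noise. Our example has signal $\mu$, and this raises the growth rate from $O(\mu^2)$ to order $\mu$.

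In the same example, every mixture of independent-set products has expected log-return $O(\mu^2)$. Thus, on every graph with an induced three-vertex path, that class is too large for $\mathcal P_{\rm str}$ and too small for $\mathcal P_{\rm cond}$.

## 7 RELATED WORK

The closest work is Anonymous (2027), which treats the conditional null and identifies the best fixed independent-set product. Our parity examples extend its three-variable example across time and along paths. Bharti et al. (2026) bound the stopping times of product, average and balanced tests. *Multivariate Betting* (2026) studies joint bets on several means, and Tavyrikov et al. (2026) merge the p-values of e-processes in a common filtration. To our knowledge, no earlier result bounds the power of all sequential tests under a general stream graph.

Leakage between streams is studied by Wang et al. (2025) and, for general filtrations, by Choe & Ramdas (2024). In those works an individual e-process can fail in the larger filtration. Here each stream is valid in the joint filtration, and only products fail. Cherny (2006) examines when a product of independent martingales is a martingale. Proposition 1 belongs to that circle of examples.

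The duality between log-optimal e-values and least favourable nulls is due in general form to Grünwald et al. (2024) and Larsson et al. (2025); see also Ram & Ramdas (2026) on optimal growth rates. Theorem 5 makes both sides explicit for $\mathcal P_{\rm str}$, up to polynomial factors and simultaneously over time.

Our proof borrows two ideas. Reciprocal Kelly wealth is the supermartingale deflator of mathematical finance (Karatzas & Kardaras, 2007). Specifying a graph-dependent law by inclusion–exclusion follows Shearer (1985) and Drton & Richardson (2008). The new step is the domination in Lemma 12, which lets the two be combined. Treedepth also appears as a number of rounds in Tsui et al. (2026), for the different problem of parallel sampling on a Markov graph.

## 8 DISCUSSION AND LIMITATIONS

When rounds are known to be independent, the two certificates coincide and rebalancing across independent sets is safe. When shared sources may act with lags, the coalescent is the appropriate replacement.

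Theorem 5 assumes that the alternative respects the graph, and its null law uses the one-sided form of (1). We have not optimised the polynomial factors, which may matter at short horizons, and we report no experiments. Computing $U$ exactly is NP-hard, since $Y\equiv2$ gives $U_1=2^{\alpha(D)}$, although maximising over any subfamily of chains remains valid. We do not determine $\Gamma_{\rm cond}$ on general graphs.

## A PROOFS

Throughout, a *sign* is a uniform $\pm1$ variable. If $D$ is a stream graph, the fields $\mathcal F^C_\infty$, $C\in\operatorname{comp}(S)$, are mutually independent, because each component is separated from the union of the others.

### A.1 Proof of Proposition 1

Suppose $D$ is a disjoint union of cliques. Its components are independent processes, so they remain independent given their respective pasts. No clique meets both of two separated sets. Hence $D$ is a conditional graph.

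Otherwise $D$ has an induced path $1-2-3$. Attach independent sequences of independent signs $(\xi_t)$ and $(\zeta_t)$ to its two edges, and put $\eta_t=\xi_t\zeta_t$. Set

$$Z_{1,t}=\xi_t,\qquad Z_{2,t}=\eta_{t+1},\qquad Z_{3,t}=\zeta_t=\xi_t\eta_t,$$

and let all other scores be zero. Then $D$ is a stream graph. The $\xi_t$ and $\eta_t$ are mutually independent signs, and $\mathcal F_{t-1}\subseteq\sigma(\xi_1,\dots,\xi_{t-1},\eta_1,\dots,\eta_t)$. So every score has conditional mean zero.

In round $t\ge2$, hold cash unless $Z_{2,t-1}=1$. In that case put weight $1/4$ on $\{1,3\}$ and $3/4$ on $\varnothing$, which returns $1+\lambda^2/4+\lambda\xi_t/2$. The log-returns are i.i.d. with mean

$$\tfrac14\log\big(1+\lambda^2/4+\lambda^4/16\big)>0.$$

The strong law finishes the proof. □

### A.2 Proof of Theorem 2

We show by induction on $t$ that every chain satisfies

$$\mathbb E_P\prod_{s\le t}r_s^{S_s}\le1.\tag{6}$$

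The case $t=0$ is trivial. Each component of $S_s$ lies in one component of $S_t$. The product therefore equals $\prod_{C\in\operatorname{comp}(S_t)}L_C$, where

$$L_C=w^C_t\prod_{s<t}r_s^{S_s\cap C}.$$

Each $L_C$ is $\mathcal F^C_t$-measurable, so the expectation factorises. By (1), $\mathbb E_P[w^C_t\mid\mathcal F_{t-1}]\le1$. The induction hypothesis for the chain $(S_s\cap C)_{s<t}$ then gives $\mathbb E_PL_C\le1$, proving (6).

A chain is specified by an entry time in $\{1,\dots,t,\infty\}$ for each vertex. Hence $\mathbb E_PU_t\le(t+1)^n$, and

$$\mathbb E_P\sup_{t\ge1}M_t\le\sum_{t\ge1}(t+1)^{-2}<1.\qquad□$$

### A.3 Proof of Theorem 3

For a ranked schedule take $S_t=I_1\cup\dots\cup I_t$. Each component of $S_t$ contains at most one $v\in I_t$. Let it use the portfolio $1-\lambda+\lambda Y_{v,t}$, or cash if there is no such $v$. Then (6) gives validity.

Conversely, suppose a schedule of positive weight fails the condition in round $t$. Take a shortest path $v_0,\dots,v_\ell$ in $D[S_t]$ between distinct members of $I_t$. Its interior vertices are not in $I_t$, so each has a time $t_i<t$ with $v_i\in I_{t_i}$. Put $t_0=t_\ell=t$.

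Attach independent signs $\xi_1,\dots,\xi_\ell$ to the edges of the path, and let $\xi_0=\xi_{\ell+1}=1$. Set $Z_{v_i,t_i}=\xi_i\xi_{i+1}$, and let all other scores be zero. Then $D$ is a stream graph. The $\ell+1$ non-zero scores have product $1$, and any $\ell$ of them are independent signs. Any one of them, together with those from earlier rounds, omits an endpoint of the path. Hence (1) holds.

Under this law, a schedule product has mean $1+\lambda^{\ell+1}$ if it uses all the non-zero scores, and mean $1$ otherwise. The convex combination therefore has mean greater than $1$.

For $\mathcal P_{\rm cond}$, sufficiency follows by conditioning round by round. For necessity, use the example with $\ell=1$, which belongs to $\mathcal P_{\rm cond}$. □

### A.4 Proof of Theorem 5

**Step 1: densities.** By (2), $U^S_t$ is finite, $\mathcal F^S_t$-measurable, at least $1$, and non-decreasing in $S$. Moreover,

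$$U^S_t=\prod_{C\in\operatorname{comp}(S)}U^C_t,\qquad U^C_t\ge U^C_{t-1}w^C_t\quad(C\text{ connected}).$$

The identity holds because chains can be chosen separately in each component. The inequality follows by appending $S_t=C$ to a chain.

Put $\beta_t=1/(2t+2)$ and $k(S)=|\operatorname{comp}(S)|$. For $t\ge0$ define

$$f^S_t=\frac{\beta_t^{\,2|S|-k(S)}}{U^S_t},\qquad\text{so that}\qquad f^S_t=\prod_{C\in\operatorname{comp}(S)}f^C_t.$$

For connected $C$ we have

$$\mathbb E_Q[f^C_tY_{v,t}\mid\mathcal F^C_{t-1}]\le(1-\beta_{t-1})f^C_{t-1}\qquad(v\in C\cup\{0\},\ t\ge1),\tag{7}$$

$$f^C_t\le\beta_t^{\,k(S)}f^S_t\qquad(S\subsetneq C,\ t\ge0).\tag{8}$$

For (7), note that $\beta_t/\beta_{t-1}=t/(t+1)\le1-\beta_{t-1}$ and $2|C|-1\ge1$. Hence $f^C_t\le(1-\beta_{t-1})f^C_{t-1}/w^C_t$, and (3) applies. For (8), use $2|C|-1\ge2|S|$ and $U^C_t\ge U^S_t$.

**Step 2: a cone of measures.** Let $\Omega$ be the space of sequences

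$$(y_1,\dots,y_{t-1},\partial,\partial,\dots),\qquad t\ge1,\quad y_s\ge0.$$

Such a sequence *dies in round $t$*, and is *alive* after rounds $0,\dots,t-1$. On $\Omega^S$, let $Y_{v,t}$ be the $t$th entry of coordinate $v$, reading $\partial$ as $0$. Let $\mathcal G^S_t$ be generated by the first $t$ entries of all coordinates, with $\partial$ distinguished from $0$.

Let $\mathcal K_S$ be the convex cone of finite non-negative measures $\nu$ on $\Omega^S$ such that

$$\int_HY_{v,t}\,d\nu\le\nu(H)\qquad(v\in S,\ t\ge1,\ H\in\mathcal G^S_{t-1}),$$

with $\mathcal K_\varnothing=[0,\infty)$. Write $\nu|_A$ for the marginal on $A\subseteq S$. If $\nu\in\mathcal K_S$, then $\nu|_A\in\mathcal K_A$. For disjoint $A,B$, applying the inequality to sections of $H$ and using Fubini's theorem gives $\mathcal K_A\otimes\mathcal K_B\subseteq\mathcal K_{A\cup B}$.

For $\nu,\nu'\in\mathcal K_S$, write $\nu\preceq\nu'$ if $\nu'-\nu\in\mathcal K_S$. This order is preserved by tensor products, because

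$$\nu_1'\otimes\nu_2'-\nu_1\otimes\nu_2=(\nu_1'-\nu_1)\otimes\nu_2'+\nu_1\otimes(\nu_2'-\nu_2).$$

**Step 3: one measure for each set of streams.** For connected $C$ put

$$d^C_t=f^C_{t-1}-\mathbb E_Q[f^C_t\mid\mathcal F^C_{t-1}].$$

By (7) with $v=0$,

$$\beta_{t-1}f^C_{t-1}\le d^C_t\le f^C_{t-1}.\tag{9}$$

Take the image of the measure $d^C_t\,dQ$ under the map that keeps the first $t-1$ rounds of the streams in $C$ and kills all of them in round $t$. Let $m_C$ be the sum of these images over $t\ge1$. For general $S$, set

$$m_S=\bigotimes_{C\in\operatorname{comp}(S)}m_C,\qquad m_\varnothing=1.$$

**Lemma 11.** *For every $S$, the measure $m_S$ has mass at most $1$, and:*

*(i) on the event that all of $S$ is alive after round $t$, the first $t$ rounds have density $f^S_t$ with respect to $Q$;*

*(ii) for $S\neq\varnothing$, on the event that all of $S$ dies in round $t$, the first $t-1$ rounds have density at least $\beta_{t-1}^{k(S)}f^S_{t-1}$;*

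*(iii) $\int_H(1-Y_{v,t})\,dm_S\ge\beta_{t-1}m_S(H)$ for all $v\in S$ and $H\in\mathcal G^S_{t-1}$. In particular, $m_S\in\mathcal K_S$.*

*Proof.* First let $S=C$ be connected. Since $0\le f^C_s\le\beta_s\to0$, telescoping gives

$$\sum_{s>t}\mathbb E_Q[d^C_s\mid\mathcal F^C_t]=f^C_t.$$

This proves (i), and the case $t=0$ gives mass $f^C_0\le1$. Part (ii) is (9). For (iii), split $H$ according to whether $C$ is alive after round $t-1$. On the living part use (i) and (7). On the dead part $Y_{v,t}=0$.

For general $S$, the components are independent under $Q$, so the densities in (i) and (ii) multiply. Part (iii) follows by Fubini's theorem. □

**Lemma 12 (Domination).** *If $S\subseteq T$, then $m_T|_S\preceq m_S$.*

*Proof.* We have

$$m_T|_S=\bigotimes_{C\in\operatorname{comp}(T)}m_C|_{S\cap C},\qquad m_S=\bigotimes_{C\in\operatorname{comp}(T)}m_{S\cap C}.$$

It therefore suffices to treat connected $T=C$. The case $S=C$ is trivial, and the case $S=\varnothing$ is the mass bound. Assume $\varnothing\ne S\subsetneq C$, and put $\nu=m_C|_S$.

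*Positivity.* Under $\nu$, all of $S$ dies in the same round. On the event that this is round $t$, the first $t-1$ rounds have density

$$\mathbb E_Q[d^C_t\mid\mathcal F^S_{t-1}]\le\mathbb E_Q[f^C_{t-1}\mid\mathcal F^S_{t-1}]\le\beta_{t-1}^{k(S)}f^S_{t-1},$$

by (9) and (8). Lemma 11(ii) now gives $\nu\le m_S$ as measures.

*The mean condition.* Fix $v\in S$ and $H\in\mathcal G^S_{t-1}$. We must show that

$$\int_H(1-Y_{v,t})\,d\nu\le\int_H(1-Y_{v,t})\,dm_S.$$

Split $H$ according to the state of $S$ after round $t-1$, and treat the three parts separately.

- If all of $S$ is dead, then $Y_{v,t}=0$, and the claim follows from $\nu\le m_S$.
- If some streams are alive and some dead, then $\nu(H)=0$, and Lemma 11(iii) applies.
- If all of $S$ is alive, identify $H$ with an event of $\mathcal F^S_{t-1}$. Under $m_C$, all of $C$ is then alive. By Lemma 11, (8) and $k(S)\ge1$,

$$\int_H(1-Y_{v,t})\,d\nu\le\nu(H)=\mathbb E_Q[\mathbf 1_Hf^C_{t-1}]\le\beta_{t-1}m_S(H)\le\int_H(1-Y_{v,t})\,dm_S.\qquad□$$

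**Step 4: gluing.** Put $p=1/(2n)$ and define

$$P_S=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,p^{|T|}\,m_T|_S.$$

Call $T\supsetneq S$ odd or even according to the parity of $|T\setminus S|$. Then

$$p^{-|S|}P_S=\Big(1-\sum_{T\text{ odd}}p^{|T\setminus S|}\Big)m_S+\sum_{T\text{ odd}}p^{|T\setminus S|}\big(m_S-m_T|_S\big)+\sum_{T\text{ even}}p^{|T\setminus S|}\,m_T|_S.$$

The sum in the first bracket is at most $(1+p)^n-1\le\sqrt e-1<1$. By Lemmas 11 and 12, every term lies in $\mathcal K_S$. Hence $P_S\in\mathcal K_S$.

Add a point "off" to $\Omega$. Define a non-negative measure $\widetilde P$ on $(\Omega\cup\{\text{off}\})^V$, with coordinates $X_v$, by using $P_S$ on the part where exactly the coordinates outside $S$ are off. For $A\subseteq V$ and measurable $H\subseteq\Omega^A$,

$$\widetilde P(X_A\in H)=\sum_{T\supseteq A}p^{|T|}\,m_T|_A(H)\sum_{S:\,A\subseteq S\subseteq T}(-1)^{|T\setminus S|}=p^{|A|}m_A(H).\tag{10}$$

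Taking $A=\varnothing$ shows that $\widetilde P$ is a probability measure. Let $P$ be the law of $Y$ under $\widetilde P$, reading both "off" and $\partial$ as zero.

**Step 5: verification.** Let $A,B$ be separated. The events $\{X_{A'}\in H\}$, with $A'\subseteq A$ and $H\subseteq\Omega^{A'}$ measurable, form a $\pi$-system generating $\sigma(X_A)$. The same holds for $B$. For $A'\subseteq A$ and $B'\subseteq B$ we have $m_{A'\cup B'}=m_{A'}\otimes m_{B'}$, so (10) shows that the two $\pi$-systems are independent. Thus $X_A$ and $X_B$ are independent, and $D$ is a stream graph for $P$.

On the part indexed by $S$, an event of $\mathcal F_{t-1}$ pulls back to an event of $\mathcal G^S_{t-1}$, and the streams outside $S$ vanish. Summing the inequalities that define $\mathcal K_S$ over $S$ gives (1). Hence $P\in\mathcal P_{\rm str}$. Each $m_T$ only replaces observations by zero, so bounded scores stay bounded.

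Finally, keep only the part $P_V=p^nm_V$, and within it the event that all streams are alive after round $t$. By Lemma 11(i), for $H\in\mathcal F_t$,

$$P(H)\ge p^n\,\mathbb E_Q[\mathbf 1_Hf^V_t]\ge p^n\beta_t^{2n}\,\mathbb E_Q[\mathbf 1_H/U_t].$$

Since $p^n\beta_t^{2n}=1/c_t$, this is (4).

**Consequences.** Inequality (4) extends from indicators to non-negative $\mathcal F_t$-measurable functions. Apply it to $W_t\mathbf 1_{\{\tau=t\}}$ and sum over $t$ to obtain the first claim of (a). For $\tau=t$ this gives $\mathbb E_Q[W_t/M_t]\le(8n)^n(t+1)^{3n+2}$, and Jensen's inequality gives the second claim.

Applying (4) to the events $\{\tau=t\}$ gives $\mathbb E_Q[1/(c_\tau U_\tau);\tau<\infty]\le\delta$. Markov's inequality yields (b). □

### A.5 Proof of Theorem 7

**Growth of $U$.** The Kelly portfolios can be taken constant. For each $C$, the variables $\log w^C_t$ are then i.i.d. with mean $\kappa(C)$. They are integrable, by the moment assumption and $\mathbb E_Q[1/w^C_t]\le1$.

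Put $\gamma(S)=\sum_{C\in\operatorname{comp}(S)}\kappa(C)$ and

$$\Delta_t=\max_{S\subseteq V}\max_{s\le t}\Big|\sum_{j\le s}\big(\log r^S_j-\gamma(S)\big)\Big|.$$

By the strong law, $\Delta_t=o(t)$ almost surely. A chain consists of at most $n+1$ constant stretches, so

$$\log U_t\le t\Gamma+2(n+1)\Delta_t.\tag{11}$$

**Converse.** Theorem 5(a) gives $Q(W_t\ge t^2c_tU_t)\le t^{-2}$. The Borel–Cantelli lemma and (11) give the bound on growth.

For the stopping time, let $a=\log(1/\delta)$, fix $\varepsilon\in(0,1)$, and put $N=\lfloor(1-\varepsilon)a/\Gamma\rfloor$. By (11), with probability tending to one as $\delta\to0$,

$$\max_{t\le N}c_tU_t\le e^{(1-\varepsilon/2)a}.$$

Theorem 5(b) then gives $Q(\tau\le N)\le e^{-\varepsilon a/2}+o(1)$, uniformly over level-$\delta$ tests. Hence $\mathbb E_Q\tau\ge(1-\varepsilon-o(1))a/\Gamma$.

**Attainment.** With the uniform prior on $|C|+1$ assets, the universal portfolio has wealth at least $(t+1)^{-|C|}$ times that of every constant portfolio, on every sequence (Cover & Ordentlich, 1996). Its weights depend only on the past of $C$. Let $\widehat M$ be the resulting process in Theorem 2, and let $S^\star$ attain (5). The constant chain at $S^\star$ gives

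$$\log\widehat M_t\ge\sum_{j\le t}\log r_j^{S^\star}-(2n+2)\log(t+1),$$

where $r$ still denotes the Kelly returns. So $\widehat M$ grows at rate $\Gamma$.

For $\varepsilon\in(0,\Gamma)$, choose $b$ such that $(2n+2)\log(t+1)\le\varepsilon t+b$ for all $t$. The test stops no later than the first passage over $a+b$ of a random walk with integrable increments of mean $\Gamma-\varepsilon$. By the elementary renewal theorem for random walks with positive drift (Gut, 2009), this passage time has mean $(1+o(1))a/(\Gamma-\varepsilon)$. Let $\varepsilon\to0$. □

**Proof of Corollary 8.** A constant portfolio on all of $V$ is a test supermartingale under (1), so Theorem 7 gives $\kappa(V)\le\Gamma$. An induced subgraph has at most $\alpha(D)$ components, each with $\kappa(C)\le\kappa(V)$. For $Y\equiv2$, we have $\kappa(V)=\log2$ and $\Gamma=\alpha(D)\log2$. □

**Proof of Remark 9.** Concatenate independent copies of the first $L$ rounds of the law $P$ from Theorem 5. The resulting law lies in $\mathcal P_{\rm str}$. On $j$ blocks it dominates $Q$ weighted by $\prod_{i\le j}(c_LU_L^{(i)})^{-1}$, where $U_L^{(i)}$ is computed from block $i$.

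As above, Borel–Cantelli and the strong law bound every growth rate by $L^{-1}\mathbb E_Q\log(c_LU_L)$. For bounded scores, $w_t^C\le2$ and $\mathbb E_Q[1/w_t^C]\le1$, so $\log w_t^C$ has finite variance. Doob's inequality gives $\mathbb E_Q\Delta_L=O(\sqrt L)$, and (11) finishes the proof. □

### A.6 Proof of Theorem 10

Under $\mathcal P_{\rm cond}$, the process $\prod_{s\le t}r_s^{S^\star}$ is a test supermartingale. Hence $\Gamma_{\rm cond}\ge\Gamma$. For disjoint unions of cliques, Proposition 1 and Theorem 7 give the reverse inequality.

Otherwise take an induced path $1-2-3$ and $\mu\in(0,1/2)$. Define $Q$ by drawing fresh independent signs $\xi,\zeta$ in each round and setting

$$Z_1=\xi,\qquad Z_2=\mu+(1-\mu)\xi\zeta,\qquad Z_3=\zeta,$$

with all other scores zero. Then $D$ is a stream graph for $Q$.

**Lower bound on $\Gamma_{\rm cond}$.** Truncating $Y$ at $2$ preserves the conditional mean inequalities and conditional independence, so we may assume that all scores lie in $[-1,1]$. Consider the return

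$$R=1+\tfrac12\big(Z_2-(1-\mu)Z_1Z_3\big)\ge0.$$

Under $\mathcal P_{\rm cond}$, the conditional mean of $Z_1Z_3$ is a product of two non-positive numbers. So $R$ has conditional mean at most $1$. Under $Q$, it equals $1+\mu/2$. Thus $\Gamma_{\rm cond}\ge\log(1+\mu/2)$.

**Upper bound on $\Gamma$.** Put $\theta=\mu/(1-\mu)$ and $h=1-\theta\xi\zeta>0$. Then $\mathbb E_Qh=1$ and $\mathbb E_Q[hZ_v]=0$ for every $v$. For any constant portfolio $w$, Jensen's inequality gives

$$\mathbb E_Q\log w\le\log\mathbb E_Q[hw]-\mathbb E_Q\log h\le-\tfrac12\log(1-\theta^2).\tag{12}$$

Jensen's inequality also gives $\kappa(C)=0$ whenever $2\notin C$, while $\kappa(\{2\})>0$ because $\mathbb E_QZ_2>0$. Hence

$$0<\Gamma\le-\tfrac12\log(1-\theta^2)=(1+o(1))\mu^2/2,$$

and $\Gamma_{\rm cond}/\Gamma\ge(1-o(1))/\mu$ as $\mu\to0$.

Finally, for $\lambda_1,\lambda_3\ge0$,

$$\mathbb E_Q[h(1+\lambda_1Z_1)(1+\lambda_3Z_3)]=1-\theta\lambda_1\lambda_3\le1.$$

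So (12) also holds for every mixture of independent-set products, as claimed in §6. □
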